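# Smoothing Bias of Ranking Losses: Optimal Rates from Isoperimetry in the Weak Order

Claude

*Autonomous unpublished manuscript*

## Abstract

StochasticRank optimizes a ranking metric by adding Gaussian noise of scale $\sigma$ to the scores of $n$ documents, and its guarantees hold as $\sigma\to0$. We determine how small $\sigma$ has to be. For non-degenerate Gaussian scores, every ranking loss has smoothing bias $O(n\sigma)$, although the ranking itself changes already at $\sigma\approx n^{-2}$. An explicit loss shows that the factor $n$ is optimal. No other smoothing method does much better: there are 0–1 ranking losses that every surrogate with Lipschitz constant $o(n/\log^2n)$ approximates asymptotically no better than a constant. Our technique also solves an extremal problem for permutations. The largest average sensitivity of a Boolean function that is monotone in the weak Bruhat order is $\Theta(\sqrt{\log n})$.

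## 1 Introduction

Ranking metrics are piecewise constant in the scores, so gradient-based learning-to-rank (LTR) methods replace them by smooth surrogates. Ustimenko & Prokhorenkova (2020) built a general theory for this step. They defined a class $\mathcal R_0$ of scale-free discrete losses and a subclass $\mathcal R_1$ of ranking losses, and showed that suitably shifted Gaussian noise is a *consistent smoothing* for $\mathcal R_1$. Together with Langevin boosting, this gives the globally convergent algorithm StochasticRank.

The consistency theorem has no rate, and the rate matters. The smoothed loss has Lipschitz constant $O(\sigma^{-1})$, and the generalization bound of StochasticRank is exponential in $\sigma^{-2}$. The obvious sufficient condition is that the noise leaves the ranking unchanged. For $n$ independent scores of unit variance, this requires $\sigma\ll n^{-2}$.

Our goal is to find the true scale. We first show that $\sigma\ll n^{-1}$ suffices for every ranking loss (Theorem 1). This improvement is specific to ranking: it fails for $\mathcal R_0$, and it also fails if the model forces ties (Statement 1). Next, we show that our bound on the bias has the optimal dependence on $n$ (Theorem 2). We then construct ranking losses that are erased by any noise of scale $\sigma\gg n^{-1}\log^2n$, and by any other method that yields a comparably smooth surrogate (Theorem 3). Finally, we find the largest possible number of adjacent swaps to which a ranking loss is sensitive on average. It is $\Theta(\sqrt{\log n})$, out of $n-1$ (Theorem 4).

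In summary, the noise level that $\mathcal R_1$ tolerates is $1/n$, up to a factor $\log^2n$. To our knowledge, neither the upper nor the lower bounds were known.

Section 2 reviews earlier work, and Section 3 sets up the problem. Sections 4 and 5 give the upper and lower bounds on the bias. Section 6 treats average sensitivity, and Section 7 concludes. The proofs are in the Appendix.

## 2 Related Work

**Smooth surrogates** for ranking metrics include SoftRank (Taylor et al., 2008), ApproxNDCG (Qin et al., 2010) and StochasticRank. Qin et al. bound the approximation error for particular metrics through the smallest gap between two scores. For $n$ independent Gaussian scores, this gap has order $n^{-2}$. Lyzhin et al. (2023) observe that, for small $\sigma$, StochasticRank uses only swaps of neighboring documents, and they base the YetiLoss algorithm on such swaps. When all scores are equal, the total weight of the pairs in YetiLoss is exactly the average sensitivity studied in Section 6.

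**Monotone functions** on the Boolean cube have average sensitivity $O(\sqrt n)$ (see, e.g., Bshouty & Tamon, 1996). The classical proof moves the input in a fixed improving direction. For rankings, that argument gives only a bias of $O(n^{3/2}\sigma)$, so we use a direction that depends on the input. It is built from a variant of Hammersley's last-passage problem (Aldous & Diaconis, 1995). We pass from perimeter to noise sensitivity by a standard rotation argument (Pisier, 1986; Ledoux, 1994). The weak order is known to differ from the cube in other ways: Johnson et al. (2020) show that its up-sets need not be positively correlated.

**Increasing subsequences** underlie our examples. The explicit ones use the theorem of Greene (1974) and the known formula for descents of a random Young tableau (Adin & Roichman, 2001; Hästö, 2000). Bhatnagar & Linial (2012) study the worst-case effect of adjacent swaps on the Robinson–Schensted shape, whereas we need the average effect.

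**Random monotone formulas** are a known source of noise-sensitive functions (Talagrand, 1996; Mossel & O'Donnell, 2003). We adapt this construction, with increasing subsequences as terms. Pinsky (2006) showed that the number of increasing subsequences of length $k$ has negligible relative variance only for $k=o(n^{2/5})$. We reach $k=o(\sqrt n/\log n)$ by weighting the subsequences, following the idea of unpredictable paths (Benjamini et al., 1998; Arias-Castro et al., 2008).

## 3 Problem Formalization

### 3.1 Ranking Loss Functions

Consider a query with $n\ge2$ documents, numbered so that the relevance labels satisfy $r_1\le\dots\le r_n$. For a score vector $x$ with distinct coordinates, let $w(x)\in S_n$ list the documents by *increasing* score. The identity is then an ideal ranking. For $w\in S_n$, let $w^p$ be $w$ with the entries in positions $p$ and $p+1$ swapped. Put $\mathrm{sg}_p(w)=1$ if $w_p<w_{p+1}$, and $\mathrm{sg}_p(w)=-1$ otherwise.

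**Definition 1.** A function $f:S_n\to\mathbb R$ is *monotone* if $f(w)\ge f(w^p)$ whenever $w_p<w_{p+1}$.

This is monotonicity in the weak Bruhat order. Equivalently, $f$ does not increase when the set of inverted pairs of documents grows. We write $f(x)$ for $f(w(x))$.

**Definition 2.** A *ranking loss* is a function $L=1-f$, where $f:S_n\to[0,1]$ is monotone. Ties are resolved by ranking the less relevant document higher.

Every loss in $\mathcal R_1$ has this form after an affine normalization. Indeed, such a loss depends only on the ranking, and its relevance monotonicity axiom, applied at a point with a single tie, gives Definition 1. Conversely, when the labels are distinct, every loss from Definition 2 satisfies the axioms of $\mathcal R_1$. Our upper bounds allow arbitrary labels. In all examples, the labels are distinct and otherwise arbitrary.

### 3.2 Smoothing and Its Bias

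StochasticRank uses the smoothed loss
$$L^\pi(z,\sigma)=\mathbb E\,L(z-\sigma\mu r+\sigma\varepsilon),\qquad \varepsilon\sim\mathcal N(0,I_n),\quad\mu\ge0 .$$
This function is $\sigma^{-1}$-Lipschitz in the Euclidean norm, since its gradient is $\sigma^{-1}\mathbb E[\varepsilon L(z-\sigma\mu r+\sigma\varepsilon)]$. A continuous function cannot approximate a discontinuous one uniformly, so we measure the error at a random score vector $Z$:
$$\mathrm{Bias}(L,\sigma)=\mathbb E\,|L^\pi(Z,\sigma)-L(Z)| .$$

Gaussian $Z$ is the case that the convergence theory needs. Let $\mathcal L_N$ and $\mathcal L_N^\pi$ be the averages of $L$ and $L^\pi$ over the training queries. In the analysis of StochasticRank, the predictions $F$ have the stationary law
$$p_\beta(dF)\propto e^{-\beta\mathcal L^\pi_N(F,\sigma)}\,\nu(dF),$$
where $\nu\propto\exp(-\beta\gamma\|\Gamma F\|_2^2/2)$ is the Gaussian measure defined by the regularizer. Global convergence is deduced from $p_\beta\to p_\beta^*\propto e^{-\beta\mathcal L_N}\nu$ as $\sigma\to0$. The bias under $\nu$ controls this limit (Section 5.3).

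### 3.3 Sensitivity and Perimeter

For uniform $w\in S_n$, let $\mathrm{Inf}_p(f)=\mathbb E|f(w)-f(w^p)|$. The *average sensitivity* of $f$ is $\mathrm{Inf}(f)=\sum_{p=1}^{n-1}\mathrm{Inf}_p(f)$. For monotone $f$,
$$\mathrm{Inf}_p(f)=\mathbb E\big[\mathrm{sg}_p(w)(f(w)-f(w^p))\big]=2\,\mathbb E[f\,\mathrm{sg}_p].\tag{1}$$

Now let $X_1,\dots,X_n$ be independent scores with densities $\rho_i$. Let $X^{ij,t}$ be $X$ with coordinates $i$ and $j$ both set to $t$. At such a point, let $\Delta_{ij}=\Delta_{ji}$ be the absolute difference between the values of $f$ for the two ways of breaking the tie. For a weight $\psi\ge0$, the *perimeter* of $f$ is
$$\mathrm{Per}_\psi(f)=\sum_{i<j}\int\psi(t)\rho_i(t)\rho_j(t)\,\mathbb E\Delta_{ij}(X^{ij,t})\,dt .$$
For $\psi\equiv1$, we write $\mathrm{Per}(f)=\sum_{i<j}\mathrm{Per}_{ij}(f)$.

Suppose that all scores have the same density $\rho$. Choose the pair $\{i,j\}$ uniformly and condition on the number of other scores below $t$. This gives
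$$\mathrm{Per}_\psi(f)=\binom n2\int\psi(t)\rho(t)^2\,\mathbb E\,\mathrm{Inf}_{1+b_t}(f)\,dt,\qquad b_t\sim\mathrm{Bin}\big(n-2,\mathbb P(X_1\le t)\big).\tag{2}$$

## 4 Upper Bound on the Bias

### 4.1 A Last-Passage Flow

We look for a motion of the scores in which, whenever two documents meet, the more relevant one overtakes the other at speed at least one. Along this motion, a monotone $f$ grows in expectation at rate at least $\mathrm{Per}(f)$. If the motion changes the law of the scores slowly, the perimeter must be small.

Fix a function $\phi$, and give document $i$, when its score is $t$, the velocity
$$H_i(t)=\max_{k\ge0,\ \ i>i_1>\dots>i_k\ge1}\Big\{k-\sum_{a=1}^k|\phi(t_a)-\phi(t_{a-1})|\Big\},\qquad t_0=t,\quad t_a=x_{i_a}.\tag{3}$$
The following properties are immediate.

- **Triangularity:** the function $H_i$ is nonnegative and depends only on $x_1,\dots,x_{i-1}$.
- **Regularity:** $|H_i(s)-H_i(t)|\le|\phi(s)-\phi(t)|$.
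- **Overtaking:** $H_j(x_i)\ge H_i(x_i)+1$ for $i<j$. To see this, prepend $i$ to an optimal chain for $H_i(x_i)$.

**Lemma 1.** Let either $X_i\sim\mathcal N(z_i,1)$ and $\psi\equiv1$, or $X_i\sim U[0,n]$ and $\psi(t)=\min\{1,t,n-t\}$. Let $\phi$ be absolutely continuous with $\psi\phi'$ bounded, and put $D_i=-(\rho_i\psi H_i)'(X_i)/\rho_i(X_i)$. Then every monotone $f$ satisfies
$$\mathrm{Per}_\psi(f)^2\le\mathrm{Var}f(X)\cdot\sum_{i=1}^n\mathbb ED_i^2 .$$

Constant $\phi$ gives $H_i=i-1$, which is the classical argument and yields $O(n^{3/2})$. With $\phi(t)=\sqrt{2n}\,t$, both $H_i$ and $H_i'$ are $O(\sqrt n)$, and we obtain the following bound.

**Lemma 2.** For every $z\in\mathbb R^n$ and every monotone $f$, under $X\sim\mathcal N(z,I_n)$ we have $\mathrm{Per}(f)\le3n\sqrt{\mathrm{Var}f(X)}$.

### 4.2 Rate of Consistency

**Theorem 1.** Let $L$ be a ranking loss, and let $Z$ be Gaussian with any mean and with covariance $\Sigma\succeq\tau^2I_n$. For all $\sigma>0$ and $\mu\ge0$,
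$$\mathrm{Bias}(L,\sigma)\le\big(3n+\mu\|r\|_2\big)\frac\sigma\tau .$$

Lemmas 1 and 2 and Theorem 1 are proven in Appendix A. For bounded labels, the shift does not affect the order of the bound as long as $\mu=O(\sqrt n)$. Scores centered to have zero sum are also covered, since adding an independent Gaussian multiple of $(1,\dots,1)$ changes neither $L$ nor $L^\pi$.

### 4.3 Role of the Assumptions

Theorem 1 uses monotonicity of the loss and non-degeneracy of the scores. If either is dropped, the tolerable noise falls to $n^{-2}$ (see Appendix C.4).

**Statement 1.** Let $\sigma_n\to0$ and $n^2\sigma_n\to\infty$. The following limits hold uniformly in $\mu\ge0$.

1. There are 0–1 losses $L_n\in\mathcal R_0$, depending only on the ranking, with $\mathrm{Bias}(L_n,\sigma_n)\to1/2$ for $Z\sim\mathcal N(0,I_n)$.
2. For even $n$, let $Z_1,\dots,Z_{n/2}$ be independent standard normals, and let $Z_{n+1-i}=Z_i$. There are 0–1 ranking losses $L_n$ with $\mathrm{Bias}(L_n,\sigma_n)\to1$.

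## 5 Lower Bounds

### 5.1 An Explicit Loss

For a word $u$ with distinct letters, let $\mathrm{sh}(u)$ be its Robinson–Schensted shape. The *content* $c(\square)$ of a box is its column index minus its row index. Define
$$C(u)=\sum_{\square\in\mathrm{sh}(u)}c(\square).$$
The function $C$ is monotone on $S_n$. Its standard deviation is less than $n$, yet $\mathrm{Inf}_p(C)=2$ at every position $p$. It therefore attains the bound of Lemma 2 up to a constant. Appendix B proves these facts and the next theorem.

**Theorem 2.** The function $L=\mathbb 1\{C\le0\}$ is a ranking loss. For $Z\sim\mathcal N(0,I_n)$, every $n\ge2$ and every $\mu\ge0$,
$$\lim_{\sigma\to0_+}\frac{\mathrm{Bias}(L,\sigma)}{\sigma}\ge\frac n{4\pi}.$$
The same holds if $\varepsilon-\mu r$ is replaced by any integrable noise vector $\zeta$, independent of $Z$, with $\mathbb E|\zeta_i-\zeta_j|\ge2/\sqrt\pi$ for all $i\ne j$.

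The last condition fixes the scale of the noise. Standard Gaussian noise satisfies it with equality.

### 5.2 Arbitrary Smooth Surrogates

Theorem 2 concerns infinitesimal additive noise. The next result applies at a finite scale and to every surrogate.

**Theorem 3.** Let $K_n=o(n/\log^2n)$ and $Z\sim\mathcal N(0,I_n)$. There are 0–1 ranking losses $L_n$ such that
$$\sup_G\Big|\mathbb E\big[(L_n(Z)-\tfrac12)\,G(Z)\big]\Big|\to0,$$
where the supremum is over all $K_n$-Lipschitz functions $G:\mathbb R^n\to[0,1]$. In particular, $\mathbb E|L_n(Z)-G(Z)|\to1/2$ uniformly over such $G$.

The proof is in Appendix C. By Theorem 1 with $\mu=0$, Gaussian smoothing reaches error $\delta$ with Lipschitz constant $3n/\delta$. Thus, for fixed $\delta<1/2$, its worst-case Lipschitz constant is within a factor $O(\log^2n)$ of the best possible.

### 5.3 Consequences for Langevin Boosting

**Corollary 1.**

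1. Suppose that each query has at most $n$ documents, a label vector of norm at most $R$, and score covariance at least $\tau^2I$ under $\nu$. Then $\|p_\beta-p_\beta^*\|_{TV}\le\beta e^\beta(3n+\mu R)\sigma/\tau$.
2. Fix $\beta>0$, and consider one query with $\nu=\mathcal N(0,\tau^2I_n)$. If $\sigma/\tau=\omega(n^{-1}\log^2n)$, there are ranking losses $L_n$ such that, for any choice of $\mu$,
$$\mathbb E_{p_\beta}L_n\to\frac12,\qquad\mathbb E_{p^*_\beta}L_n\to\frac1{1+e^\beta}.$$

*Proof.* For the first claim, put $a=e^{-\beta\mathcal L_N^\pi}$ and $a^*=e^{-\beta\mathcal L_N}$. The distance is at most $\mathbb E_\nu|a-a^*|/\mathbb E_\nu a^*\le\beta e^\beta\,\mathbb E_\nu|\mathcal L^\pi_N-\mathcal L_N|$, and Theorem 1 applies.

For the second claim, apply Theorem 3 with $K_n=\beta\tau/\sigma$. The function $G(x)=\exp(-\beta L_n^\pi(\tau x,\sigma))$ is $K_n$-Lipschitz and at least $e^{-\beta}$. Hence $\mathbb E_{p_\beta}L_n-\frac12=\mathbb E[(L_n-\frac12)G]/\mathbb EG\to0$. Taking $G\equiv1$ gives $\mathbb E_\nu L_n\to\frac12$, which implies the other limit. ∎

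In the second case, the stationary predictions are asymptotically no better than a random ranking. This also limits the generalization bound of StochasticRank, which contains the factor $\exp(O(\beta/(\gamma\sigma^2)))$. That exponent has no explicit dependence on the dimension. However, for $\Gamma=I$ we have $\beta/(\gamma\sigma^2)=\beta^2\tau^2/\sigma^2$. At fixed $\beta$, this must be $\Omega(n^2/\log^4n)$ if $p_\beta$ is to approximate $p_\beta^*$ for every ranking loss.

## 6 Average Sensitivity

The Gaussian perimeter gives little weight to the two ends of the list, where scores are sparse. Average sensitivity weights all positions equally, and this changes the answer.

**Theorem 4.** Every monotone $f:S_n\to[0,1]$ satisfies $\mathrm{Inf}(f)=O(\sqrt{\log n})$. There are monotone $f:S_n\to\{0,1\}$ with $\mathrm{Inf}(f)=\Omega(\sqrt{\log n})$.

Equivalently, the largest edge boundary of an order ideal of the weak order is $\Theta(n!\sqrt{\log n})$. An arbitrary subset of $S_n$ can have $(n-1)\,n!/2$ boundary edges.

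The proof is in Appendix D. The upper bound is Lemma 1 with $\phi$ growing like the square root of the distance to an end of the list. The lower bound combines content sums of $\Theta(\log n)$ prefixes with geometrically growing lengths. A prefix of fixed length would destroy monotonicity, so the prefixes are delimited by highly relevant documents.

## 7 Conclusion

We showed that, for non-degenerate Gaussian scores, the smoothing used by StochasticRank is consistent at the rate $n\sigma$, and that the factor $n$ is optimal. No surrogate improves its worst-case Lipschitz constant by more than a factor $O(\log^2n)$. We do not know whether this logarithmic factor can be removed. The lower bounds concern the class $\mathcal R_1$ as a whole and use distinct labels, so a particular metric such as NDCG may tolerate more noise.

# Appendix

## A Upper Bound on the Bias

### A.1 Proof of Lemma 1

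Fix all scores except $x_i$. Then $f$ is a step function of $x_i$. When $x_i$ passes $x_j$ upwards, $f$ jumps by $\Delta_{ij}$ if $i>j$ and by $-\Delta_{ij}$ if $i<j$. The function $\rho_i\psi H_i$ is absolutely continuous and vanishes at both ends of its domain. Integrating by parts in $x_i$ and then averaging over the other scores, we get
$$\mathbb E[f(X)D_i]=\sum_{j\ne i}\mathrm{sign}(i-j)\int\psi\rho_i\rho_j\,\mathbb E[H_i(t)\Delta_{ij}]\,dt,$$
where $H_i$ and $\Delta_{ij}$ are evaluated at $X^{ij,t}$. Summing over $i$ and using Overtaking gives
$$\mathbb E\Big[f(X)\sum_iD_i\Big]=\sum_{i<j}\int\psi\rho_i\rho_j\,\mathbb E\big[(H_j(t)-H_i(t))\Delta_{ij}\big]\,dt\ge\mathrm{Per}_\psi(f).$$

By Triangularity, $D_i$ depends only on $X_1,\dots,X_i$, and
$$\mathbb E[D_i\mid X_1,\dots,X_{i-1}]=-\int(\rho_i\psi H_i)'\,dt=0.$$
So $\sum_iD_i$ has mean zero and variance $\sum_i\mathbb ED_i^2$. The Cauchy–Schwarz inequality completes the proof. ∎

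### A.2 Proof of Lemma 2

Take $\phi(t)=\sqrt{2n}\,t$. Then $D_i=(X_i-z_i)H_i(X_i)-H_i'(X_i)$. For a standard normal $g$ and a Lipschitz function $h$, integration by parts gives $\mathbb E(gh(g)-h'(g))^2=\mathbb Eh(g)^2+\mathbb Eh'(g)^2$. Therefore
$$\mathbb ED_i^2\le\mathbb EH_i(X_i)^2+2n .$$

Each density is at most $1/\sqrt{2\pi}$, so $\mathbb Ee^{-\sqrt{2n}|X_j-s|}\le1/\sqrt{\pi n}$ for every $s$. Fix $t$. Bound the exponential of the maximum in (3) by a sum over chains, and integrate out $X_{i_k},\dots,X_{i_1}$ in this order:
$$\mathbb Ee^{H_i(t)}\le\sum_{k\ge0}\binom nk\Big(\frac e{\sqrt{\pi n}}\Big)^k\le e^{1.54\sqrt n}.$$
Thus $\mathbb P(H_i(t)>1.54\sqrt n+s)\le e^{-s}$ for $s\ge0$, and
$$\|H_i(t)\|_{L^2}\le1.54\sqrt n+\sqrt2\le2.54\sqrt n.$$
Since $X_i$ is independent of the function $H_i$, the same bound holds for $H_i(X_i)$. Hence $\mathbb ED_i^2\le9n$, and Lemma 1 applies. ∎

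### A.3 Proof of Theorem 1

We first record the standard relation between perimeter and small noise.

**Lemma 3.** Let $Z\sim\mathcal N(z,I_n)$, and let $\zeta$ be an independent integrable random vector. For every $f:S_n\to\mathbb R$,
$$\lim_{s\to0_+}s^{-1}\,\mathbb E|f(Z+s\zeta)-f(Z)|=\sum_{i<j}\mathbb E|\zeta_i-\zeta_j|\,\mathrm{Per}_{ij}(f).$$

*Proof.* Fix $\zeta$. The pair $\{i,j\}$ changes order exactly when $Z_j-Z_i$ lies between $0$ and $s(\zeta_i-\zeta_j)$. This has probability $s|\zeta_i-\zeta_j|\int\rho_i\rho_j+o(s)$.

The score differences of two distinct pairs have a bounded joint density, so the probability that both are $O(s)$ is $O(s^2)$. Outside these events, a change of order of $\{i,j\}$ changes $f$ by $\pm\Delta_{ij}$, evaluated at the orthogonal projection of $Z$ onto $\{x_i=x_j\}$. This projection is independent of $Z_j-Z_i$, and its law is that of $Z$ given $Z_i=Z_j$.

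This proves the claim for fixed $\zeta$. The quotient is $O(\|\zeta\|_2)$ uniformly in $s$, so dominated convergence applies. ∎

Write $Z=Z'+\tau X_0$, where $X_0\sim\mathcal N(0,I_n)$ is independent of $Z'$. After conditioning on $Z'$ and rescaling, we may assume that $\tau=1$ and $Z=z+X_0$. We may also assume that $\sigma\le1/(3n)$, since otherwise the bound exceeds one.

Put $X_s=X_0\cos s+\varepsilon\sin s$ and $\theta=\arcsin\sigma\le1.01\sigma$. The process $(X_s)$ is stationary, so for every integer $m\ge1$,
$$\mathbb E|f(z+X_\theta)-f(Z)|\le m\,\mathbb E|f(z+X_{\theta/m})-f(Z)| .$$
The vectors $z+X_s$ and $Z+s\varepsilon$ differ by $O(s^2)$ in $L^2$, so their rankings differ with probability $o(s)$. Let $m\to\infty$. Lemma 3, Lemma 2 and $\mathrm{Var}f\le1/4$ give
$$\mathbb E|f(z+X_\theta)-f(Z)|\le\frac{2\theta}{\sqrt\pi}\mathrm{Per}(f)\le\frac{3n\theta}{\sqrt\pi}\le2n\sigma .$$

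The total variation distance between $\mathcal N(a,s^2I)$ and $\mathcal N(a',s^2I)$ is at most $\|a-a'\|_2/s$. Let $Y=Z+\sigma\varepsilon$. Given $X_0$, both $Y$ and $z+X_\theta$ are Gaussian with covariance $\sigma^2I_n$, and their means differ by $(1-\cos\theta)\|X_0\|_2\le\sigma^2\|X_0\|_2$. Therefore
$$\mathbb E|f(Y)-f(Z)|\le2n\sigma+\sqrt n\,\sigma\le3n\sigma.$$

Finally, the shift by $-\sigma\mu r$ removes no inversion, so $f(Y-\sigma\mu r)\le f(Y)$. By the same total variation bound,
$$\mathbb E|f(Y)-f(Y-\sigma\mu r)|=\mathbb Ef(Y)-\mathbb Ef(Y-\sigma\mu r)\le\sigma\mu\|r\|_2 .$$
Since $\mathrm{Bias}(L,\sigma)\le\mathbb E|f(Y-\sigma\mu r)-f(Z)|$, the theorem follows. ∎

## B The Content Sum

### B.1 Classical Facts

The Robinson–Schensted correspondence is a bijection between orderings of a set of letters and pairs of tableaux of the same shape, called the insertion tableau and the recording tableau. We use the following facts (see Stanley, 1999, Chapter 7 and its Appendix 1).

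- **(F1)** The first $k$ rows of $\mathrm{sh}(u)$ have total length equal to the largest size of a union of $k$ increasing subsequences of $u$ (Greene, 1974). The number of rows is the length of a longest decreasing subsequence.
- **(F2)** The insertion tableau of a concatenation is determined by the insertion tableaux of the factors. Appending a letter adds one box to the shape.
- **(F3)** We have $u_q>u_{q+1}$ if and only if $q+1$ lies in a lower row than $q$ in the recording tableau.
- **(F4)** The sum of all transpositions acts on the irreducible representation $V_\lambda$ as the scalar $\sum_{\square\in\lambda}c(\square)$.
- **(F5)** The number of standard tableaux of shape $\lambda$ in which $q+1$ is not in a lower row than $q$ is the Kostka number of weight $(1,\dots,1,2,1,\dots,1)$. By Young's rule, it equals the dimension of the subspace of $V_\lambda$ fixed by the transposition $(q\ \,q{+}1)$.
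- **(F6)** If $\lambda'$ dominates $\lambda$, then $\lambda'$ is reached from $\lambda$ through partitions by repeatedly moving a box to a higher row (Brylawski, 1973).

**Lemma 4.** For every nondecreasing function $\chi$, the function $u\mapsto\sum_{\square\in\mathrm{sh}(u)}\chi(c(\square))$ is monotone.

*Proof.* Sorting two adjacent letters destroys no increasing subsequence. By (F1), the new shape dominates the old one. Each move in (F6) increases the content of the moved box. ∎

**Lemma 5.** Let $u$ be a uniform permutation, and let $B$ be an interval of $\ell\ge2$ positions.

1. We have $\mathbb EC(u|_B)=0$, $\ \mathbb EC(u|_B)^2=\binom\ell2$ and $\mathbb EC(u|_B)^4\le4\binom\ell2^2$.
2. Suppose that $F(u)$ is determined by the letters outside $B$ and the insertion tableau of $u|_B$. Then, for $q,q+1\in B$,
$$\mathbb E[F\,\mathrm{sg}_q]=\binom\ell2^{-1}\mathbb E[F\,C(u|_B)].$$

*Proof.* The word $u|_B$ has shape $\lambda$ with probability $(\dim V_\lambda)^2/\ell!$. Take traces in the regular representation and use (F4). This shows that $\mathbb EC(u|_B)^k$ is the number of $k$-tuples of transpositions whose product is the identity. The first two moments follow.

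The fourth moment is $\sum_ga(g)^2$, where $a(g)$ counts the factorizations of $g\in S_\ell$ into two transpositions. We have $a(\mathrm{id})=\binom\ell2$, $a(g)\le3$ for $g\ne\mathrm{id}$, and $\sum_ga(g)=\binom\ell2^2$. This gives the stated bound.

For the second claim, condition on the letters outside $B$ and on the insertion tableau of $u|_B$, which has some shape $\lambda$. The recording tableau is then uniform of shape $\lambda$. By (F3) and (F5), the conditional mean of $\mathrm{sg}_q$ is the normalized trace of a transposition on $V_\lambda$. By (F4), this equals $C(u|_B)/\binom\ell2$. ∎

In particular, (1) and Lemma 5 give $\mathrm{Inf}_p(C)=2\,\mathbb EC^2/\binom n2=2$.

### B.2 Proof of Theorem 2

By Lemma 4, $f=\mathbb 1\{C>0\}$ is monotone. By (1) and Lemma 5, for every $p$,
$$\mathrm{Inf}_p(f)=2\binom n2^{-1}\mathbb E[fC]=\binom n2^{-1}\mathbb E|C| .$$
Hölder's inequality gives
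$$\mathbb E|C|\ge\frac{(\mathbb EC^2)^{3/2}}{(\mathbb EC^4)^{1/2}}\ge\frac12\binom n2^{1/2}\ge\frac n4.$$
The standard normal density has $\int\rho^2=1/(2\sqrt\pi)$, so (2) yields $\mathrm{Per}(f)\ge n/(8\sqrt\pi)$.

Since $f$ takes only the values 0 and 1, the bias equals $\mathbb E|f(Z+\sigma\zeta)-f(Z)|$. Lemma 3 now gives the claim for general $\zeta$. The noise $\zeta=\varepsilon-\mu r$ is admissible, because shifting a centered Gaussian variable does not decrease its mean absolute value. ∎

## C Arbitrary Smooth Surrogates

### C.1 Two Auxiliary Lemmas

As before, let $X_\theta=X_0\cos\theta+\varepsilon\sin\theta$, where $X_0$ and $\varepsilon$ are independent standard Gaussian vectors and $0<\theta<\pi/2$.

**Lemma 6.** If $|g|\le1/2$ and $G:\mathbb R^n\to[0,1]$ is $K$-Lipschitz, then
$$|\mathbb E[g(X_0)G(X_0)]|\le\big(\mathbb E[g(X_0)g(X_\theta)]\big)^{1/2}+K\theta/2 .$$

*Proof.* The operator $Tg=\mathbb E[g(X_\theta)\mid X_0]$ is self-adjoint with spectrum in $[0,1]$. Hence $|\langle g,TG\rangle|\le\|Tg\|_{L^2}\le\langle g,Tg\rangle^{1/2}$. The derivative $\dot X_s$ is a standard Gaussian vector independent of $X_s$. So, for smooth $G$,
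$$\mathbb E|G-TG|\le\int_0^\theta\mathbb E|\langle\nabla G(X_s),\dot X_s\rangle|\,ds\le K\theta .$$
The general case follows by approximation. ∎

**Lemma 7.** Let $\theta\to0$ and $k^2\theta\to\infty$. Consider events $E_{ij}$ indexed by pairs in $\{1,\dots,k\}$, each of probability $\Theta(\theta)$. Suppose that events of disjoint pairs are independent, and that any two distinct events intersect with probability $O(\theta^2)$. Then some $E_{ij}$ occurs with probability $1-o(1)$. In particular, $X_0$ and $X_\theta$ order $k$ given coordinates identically with probability $o(1)$.

*Proof.* The number $V$ of events that occur has $\mathbb EV=\Theta(k^2\theta)$ and $\mathrm{Var}V\le\mathbb EV+O(k^3\theta^2)=o((\mathbb EV)^2)$. Chebyshev's inequality gives the first claim.

For the second claim, let $E_{ij}$ be the event that the pair changes order. It has probability $\theta/\pi$, and it implies $|X_{0,i}-X_{0,j}|\le|\varepsilon_i-\varepsilon_j|\tan\theta$. The bound on intersections follows by conditioning on $\varepsilon$, since two distinct score differences have a bounded joint density. ∎

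### C.2 Unpredictable Increasing Subsequences

For a tuple $Q=(i_1<\dots<i_k)$ of documents, say that $x$ *satisfies* $Q$ if $x_{i_1}<\dots<x_{i_k}$.

**Lemma 8.** Let $k\to\infty$ with $k^2\log^2k=o(n)$. There is a distribution $P$ on such tuples for which $W(x)=k!\,P\{Q:x\text{ satisfies }Q\}$ obeys $\mathbb E(W(X_0)-1)^2\to0$.

*Proof.* **The distribution.** Put $b=\lfloor n/(10k\log k)\rfloor$, so that $k\log k=o(b)$. Let $\eta_a$ be positive integer variables with $\mathbb P(\eta_a\ge t)=1/t$ for $t=1,2,\dots$ Let $U_a$ be uniform on $\{0,\dots,b-1\}$, with all these variables independent. Set
$$i_a=\sum_{s\le a}(b\eta_s+U_s),$$
and let $P$ be the law of $(i_1,\dots,i_k)$ conditioned on $i_k\le n$.

The conditioning event has probability at least $1/2$ for large $k$. Indeed, $\max_a\eta_a\le4k$ with probability at least $3/4$. By Markov's inequality, $\sum_a\min\{\eta_a,4k\}\le4k(1+\log4k)$ with probability at least $3/4$. When both hold, $i_k\le10bk\log k\le n$.

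**Small atoms.** Let $\hat\eta$ be the characteristic function of $\eta_1$. Using $\mathbb P(\eta_2=1)=1/2$, for $0<|t|\le\pi$ we get
$$1-|\hat\eta(t)|^2=\mathbb E[1-\cos t(\eta_1-\eta_2)]\ge\frac12\sum_{1\le j\le\pi/|t|}\frac{2t^2j^2/\pi^2}{(j+1)(j+2)}\ge\frac{|t|}{12\pi}.$$
By Fourier inversion, every atom of $\eta_1+\dots+\eta_d$ has mass at most $c_0/d$, where $c_0$ is an absolute constant. Given $U_2,\dots,U_d$, the value of $i_d$ determines both this sum and $U_1$. So, before conditioning,
$$\max_y\mathbb P(i_d=y)\le\frac{c_0}{bd}.\tag{4}$$

**Two tuples.** Clearly $\mathbb EW=1$. Also $\mathbb EW^2=\mathbb ER(Q,Q')$, where $Q,Q'\sim P$ are independent and
$$R(Q,Q')=k!^2\,\mathbb P(X_0\text{ satisfies }Q\text{ and }Q').$$
Disjoint tuples have $R=1$.

Suppose that the tuples share exactly $j\ge1$ documents, located at places $a_1<\dots<a_j$ of $Q$. Put $d_s=a_s-a_{s-1}$, with $a_0=0$ and $a_{j+1}=k+1$. Define $d'_s$ in the same way for $Q'$. By (4) and independence of the increments, a given pattern $(d,d')$ has probability at most
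$$4\prod_{s=1}^j\frac{c_0}{bd_s},$$
where the factor 4 accounts for the conditioning.

An ordering of the $2k-j$ documents satisfies both tuples exactly when it interleaves them between consecutive shared documents. As in Pinsky (2006, Lemma 1), this gives
$$R=\frac{k!^2}{(2k-j)!}\prod_{s=1}^{j+1}\binom{d_s+d_s'-2}{d_s-1}\le2\sqrt k\,\Big(\frac k2\Big)^j\prod_{s=1}^{j+1}\kappa(d_s,d'_s),$$
where $\kappa(d,d')=2^{-(d+d'-2)}\binom{d+d'-2}{d-1}$. The inequality uses
$$\sum_s(d_s+d_s'-2)=2k-2j,\qquad \frac{(2k)!}{(2k-j)!}\le(2k)^j,\qquad\binom{2k}k\ge\frac{4^k}{2\sqrt k}.$$

**Summation.** We have $\sum_{d'\ge1}\kappa(d,d')=2$ and $\kappa(d,d')\le d^{-1/2}$. Apply the first relation for $s\le j$ and the second for $s=j+1$. The tuples sharing $j$ documents then contribute to $\mathbb ER$ at most
$$8\sqrt k\,\Big(\frac{c_0k}b\Big)^j\sum_{d_1+\dots+d_{j+1}=k+1}\frac1{d_1\cdots d_j\sqrt{d_{j+1}}}.$$

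Let $\Lambda=1+\log k$. In each term, some $d_s$ is at least $k/(j+1)$. Use this bound for $d_s$ and sum freely over the other $j$ variables. The case $s=j+1$ gives at most $\Lambda^j\sqrt{(j+1)/k}$. Each of the other $j$ cases gives at most $2(j+1)\Lambda^{j-1}/\sqrt k$. So the last sum is at most $3(j+1)^2\Lambda^j/\sqrt k$, and
$$\mathbb EW^2\le1+24\sum_{j\ge1}(j+1)^2\Big(\frac{c_0k\Lambda}b\Big)^j=1+o(1).\qquad∎$$

### C.3 Proof of Theorem 3

We may assume that $K_n\ge1$. Choose $k$ with $K_n=o(k^2)$ and $k^2=o(n/\log^2n)$. Then choose $\theta$ with $k^2\theta\to\infty$ and $K_n\theta\to0$.

Draw a Poisson process of tuples with intensity $k!\,(\ln2)\,P$, where $P$ is from Lemma 8. Put $L(x)=0$ if $x$ satisfies one of the drawn tuples, and $L(x)=1$ otherwise. Removing an inversion keeps every satisfied tuple satisfied, so $L$ is a ranking loss.

Let $W(x,y)=k!\,P\{Q:x\text{ and }y\text{ both satisfy }Q\}$. Averaging over the Poisson process gives
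$$\mathbb EL(x)=2^{-W(x)},\qquad\mathbb E[L(x)L(y)]=2^{-W(x)-W(y)+W(x,y)} .$$
By Lemma 8, $W(X_0)$ and $W(X_\theta)$ tend to 1 in probability. By symmetry, $\mathbb EW(X_0,X_\theta)$ is the probability that $X_0$ and $X_\theta$ order $k$ given coordinates identically. This is $o(1)$ by Lemma 7. Bounded convergence now gives
$$\mathbb E\big[(L(X_0)-\tfrac12)(L(X_\theta)-\tfrac12)\big]\to\tfrac14-\tfrac12+\tfrac14=0,$$
where the expectation is also over $L$.

Fix a realization $L_n$ for which the expectation over $(X_0,X_\theta)$ is at most this average. Lemma 6 with $g=L_n-\frac12$ proves the first claim. The second follows from the identity $|L_n-G|=L_n-2(L_n-\frac12)G$, since the first claim with $G\equiv1$ gives $\mathbb EL_n\to\frac12$. ∎

### C.4 Proof of Statement 1

For the first claim, let the values of $L$ on the $n!$ rankings be independent fair bits. At a tie, take the largest loss over all ways of breaking it. Then $L\in\mathcal R_0$.

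Choose $\theta=o(\sigma_n)$ with $n^2\theta\to\infty$. On average over $L$, the quantity $\mathbb E[(L(X_0)-\frac12)(L(X_\theta)-\frac12)]$ equals $\frac14\mathbb P(w(X_0)=w(X_\theta))$, which is $o(1)$ by Lemma 7. Since $L^\pi$ is $\sigma_n^{-1}$-Lipschitz, we conclude as in Appendix C.3.

For the second claim, write $\bar i=n+1-i$. Put $L(x)=1$ if there are $i<j\le n/2$ with $x_j<x_i$ and $x_{\bar i}<x_{\bar j}$, and put $L(x)=0$ otherwise. Both inequalities describe inversions, so $L$ is a ranking loss. They are incompatible at $x=Z$, so $L(Z)=0$.

Let $E_{ij}$ be the event that both inequalities hold at $x=Z+\sigma_n\varepsilon$. The centered Gaussian variables $x_i-x_j$ and $x_{\bar i}-x_{\bar j}$ have correlation $(1+\sigma_n^2)^{-1}$, so $\mathbb P(E_{ij})=\Theta(\sigma_n)$. Moreover, $E_{ij}$ implies
$$|Z_i-Z_j|\le\sigma_n\big(|\varepsilon_i-\varepsilon_j|+|\varepsilon_{\bar i}-\varepsilon_{\bar j}|\big),$$
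so two distinct events intersect with probability $O(\sigma_n^2)$. By Lemma 7, $L(Z+\sigma_n\varepsilon)=1$ with probability $1-o(1)$. The shift by $-\sigma_n\mu r$ can only increase the loss. ∎

## D Proof of Theorem 4

### D.1 Upper Bound

Take $X_i\sim U[0,n]$ and $\psi(t)=\min\{1,t,n-t\}$. When $t$ is uniform on $[0,n]$, the variable $b_t$ in (2) is uniform on $\{0,\dots,n-2\}$. Hence $\mathrm{Per}(f)=\mathrm{Inf}(f)/2$. Since $\int_0^n(1-\psi)=1$ and $\mathrm{Inf}_p(f)\le1$, formula (2) also gives $\mathrm{Per}(f)-\mathrm{Per}_\psi(f)\le1/2$. Therefore
$$\mathrm{Inf}(f)\le2\,\mathrm{Per}_\psi(f)+1 .$$
By Lemma 1, it suffices to find $\phi$ with $\sum_i\mathbb ED_i^2=O(\log n)$.

Let $\phi(0)=0$ and $\phi'(t)=5/\sqrt{\min\{t,n-t\}}$. Then $\phi'(t)\ge5/\sqrt t$ and $\phi(t)\ge10\sqrt t$. So the density of $\phi(X_j)$ at $y$ is at most $y/(50n)$.

Consider a chain of length $k\ge1$ in the definition of $H_i(0)$. Put $y_0=0$, $y_a=\phi(X_{i_a})$ and $S=\sum_a|y_a-y_{a-1}|$. Each $y_a$ is at most $S$. Changing variables to the increments, we get
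$$\mathbb Ee^{-S}\le(50n)^{-k}\int_{\mathbb R^k}\|v\|_1^k\,e^{-\|v\|_1}\,dv=(50n)^{-k}\,2^k\,\frac{(2k-1)!}{(k-1)!}.$$
There are at most $n^k/k!$ such chains, so
$$\mathbb Ee^{H_i(0)}\le1+\sum_{k\ge1}\Big(\frac e{25}\Big)^k\binom{2k-1}k\le\sum_{k\ge0}\Big(\frac{4e}{25}\Big)^k\le2 .$$

By Regularity, $H_i(t)\le H_i(0)+10$ on $[0,1]$. Thus $\mathbb EH_i(t)^2=O(1)$ on $[0,1]$, and by symmetry also on $[n-1,n]$. These two intervals contain the support of $\psi'$. Since $D_i=-(\psi H_i)'(X_i)$,
$$\sum_i\mathbb ED_i^2\le2\int_0^n(\psi\phi')^2\,dt+2\max_i\int_0^n(\psi')^2\,\mathbb EH_i(t)^2\,dt=O(\log n).\qquad∎$$

### D.2 Lower Bound

Assume that $n$ is large, and let $w\in S_n$ be uniform.

**Construction.** Call the documents $1,\dots,\lfloor n/2\rfloor$ *ordinary* and the others *markers*. Let $u$ be the subword of ordinary documents in $w$, and let $\mathcal P$ be the set of positions of the markers. Then $u$ is a uniform permutation independent of $\mathcal P$.

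The markers cut $u$ into consecutive, possibly empty, pieces of lengths $g_1,g_2,\dots$ Let $N_m=g_1+\dots+g_m$ be the number of ordinary documents before the $m$-th marker. Let $\mathcal M$ be the set of powers of two in $[\sqrt n,n/4]$, and put $J=|\mathcal M|=\Theta(\log n)$. Define
$$M(w)=\sum_{m\in\mathcal M}\frac1m\sum_{\square\in\mathrm{sh}(u_1\dots u_{N_m})}\max\{c(\square)+6\sqrt m,\ 0\}.$$

To see that $M$ is monotone, sort an adjacent inverted pair in $w$.

- If both documents are markers, nothing changes.
- If exactly one is a marker, then $u$ is unchanged and at most one prefix gains a letter. By (F2), this adds a nonnegative term.
- If both are ordinary, then each prefix contains both or neither, and Lemma 4 applies.

**Removing the truncation.** Write $C_N=C(u_1\dots u_N)$ and
$$M_0=\sum_{m\in\mathcal M}\Big(\frac{C_{N_m}}m+\frac{6N_m}{\sqrt m}\Big).$$
By Hoeffding's inequality for sampling without replacement, applied to the first $3m$ positions, $\mathbb P(N_m>2m)\le e^{-m/6}$. For $k=\lceil6\sqrt m\rceil$, the word $u_1\dots u_{2m}$ has a decreasing subsequence of length $k$ with probability at most
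$$\binom{2m}k\frac1{k!}\le\Big(\frac{2e^2m}{k^2}\Big)^k\le2^{-k}.$$
If neither event occurs for any $m\in\mathcal M$, then $M=M_0$ by (F1). Since $m\ge\sqrt n$ and $|M-M_0|\le n^2$, we obtain $\|M-M_0\|_{L^2}=o(1)$.

**Variance.** Let $B$ be an interval of at least two positions of $u$, and let $q,q+1\in B$. If $B\subseteq\{1,\dots,N\}$, then (F2) and two applications of Lemma 5 give
$$\binom{|B|}2^{-1}\mathbb E[C_N\,C(u|_B)]=\mathbb E[C_N\,\mathrm{sg}_q]=\binom N2^{-1}\mathbb EC_N^2=1 .\tag{5}$$
In particular, $\mathbb E[C_NC_{N'}]=\binom{\min\{N,N'\}}2$. If $B$ is disjoint from $\{1,\dots,N\}$, the left side of (5) is zero, because the relative orders on disjoint intervals are independent.

The lengths $g_a$ are exchangeable and have a fixed sum, so their pairwise covariances are nonpositive. Also $\mathbb P(g_1\ge t)\le2^{-t}$ for integers $t\ge1$, which gives $\mathbb Eg_1^2\le3$. Hence $\mathbb EN_m^2\le3m^2$ and $\mathrm{Cov}(N_m,N_{m'})\le3m$ for $m\le m'$. Conditioning on $\mathcal P$, we get
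$$\mathrm{Var}M_0=O\Bigg(\sum_{\substack{m,m'\in\mathcal M\\ m\le m'}}\Big(\frac m{m'}+\sqrt{\frac m{m'}}\Big)\Bigg)=O(J).$$
Consequently, $\mathrm{Var}M=O(J)$.

**A test variable.** For $m\in\mathcal M$, let $B_m=\{N_{m/2}+1,\dots,N_m\}$. These intervals are disjoint, and each prefix used in $M$ either contains $B_m$ or misses it. Let $A_m$ be the set of $q$ such that $q,q+1\in B_m$ and the letters $u_q,u_{q+1}$ are adjacent in $w$. Both $A_m$ and $B_m$ are determined by $\mathcal P$. Since $\mathbb P(g_1\ge2)\to1/4$,
$$\mathbb E|A_m|\ge\frac m2\,\mathbb P(g_1\ge2)\ge\frac m{10}.$$

Define
$$Y=\sum_{m\in\mathcal M}|A_m|\binom{|B_m|}2^{-1}C(u|_{B_m}),$$
omitting the terms with $|B_m|<2$. Given $\mathcal P$, the terms are independent and centered. By Lemma 5 and $|A_m|\le|B_m|-1$, their second moments are at most 2 and their fourth moments are at most 16. Thus $\mathbb EY=0$ and $\|Y\|_{L^4}=O(\sqrt J)$. By (5),
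$$\mathbb E[M_0Y]=\sum_{m\in\mathcal M}\mathbb E|A_m|\sum_{m'\in\mathcal M,\ m'\ge m}\frac1{m'}\ge\frac J{10}.$$

**Thresholding.** Let $F$ be $M-\mathbb EM$ clipped to $[-a\sqrt J,a\sqrt J]$, where $a$ is a constant. This function is monotone. By the Hölder and Chebyshev inequalities,
$$\big|\mathbb E[(M-\mathbb EM-F)Y]\big|\le\sqrt{\mathrm{Var}M}\ \|Y\|_{L^4}\ \mathbb P\big(|M-\mathbb EM|>a\sqrt J\big)^{1/4}=O(J/\sqrt a).$$
Fix $a$ so large that $\mathbb E[FY]\ge J/20$ for all large $n$.

In $\mathrm{Inf}(F)$, keep only the swaps of $u_q$ and $u_{q+1}$ with $q\in A_m$ for some $m$. These swaps preserve $\mathcal P$, so the argument for (1) applies conditionally on $\mathcal P$. By (F2), the second part of Lemma 5 applies to $F$ and each $B_m$. Therefore
$$\mathrm{Inf}(F)\ge2\,\mathbb E\sum_{m\in\mathcal M}\sum_{q\in A_m}F\,\mathrm{sg}_q(u)=2\,\mathbb E[FY]\ge\frac J{10}.$$

Finally,
$$\mathrm{Inf}(F)=\int_{-a\sqrt J}^{a\sqrt J}\mathrm{Inf}(\mathbb 1\{F>t\})\,dt.$$
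So for some $t$, the monotone Boolean function $\mathbb 1\{F>t\}$ has average sensitivity at least $\sqrt J/(20a)=\Omega(\sqrt{\log n})$. ∎
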